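# A short proof of the error bounds for detecting data injection attacks in randomized gossip

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gentz, Wai, Scaglione and Leshem bounded the false alarm and missed detection rates of a local test for coordinated data injection attacks on randomized gossip. We give a simpler, self-contained proof in their setting: a connected network, independent sub-Gaussian initial data, geometrically decaying attacker noise, and observation times tending to infinity. One telescoping sum replaces the spectral analysis of the protocol, and two elementary properties of the $\ell_1$ norm replace the expansions of the test statistic. The resulting bounds imply the original ones. At a node with $d\ge2$ neighbors, the false alarm exponent is multiplied by $d-1$.**

***Index terms*—** randomized gossip, data injection attack, attack detection, sub-Gaussian tail bounds

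## I. Introduction

Gossip protocols let a sensor network compute an average through pairwise exchanges. Since each node trusts what it receives, a single insider can pull the whole network to a value of its choice. Gentz, Wai, Scaglione and Leshem [1] proposed a local defense. A node records how far each neighbor moves during a run, averages over $K$ runs, and raises an alarm if these displacements are too spread out. Their main result, [1, Proposition 1], bounds both error rates of this test in the limit of long runs.

This paper concerns the proof of that result. The argument in [1] rests on two convergence statements. Without attackers, it uses a spectral theorem from [2]. With attackers, it computes powers of a block matrix to obtain convergence of the mean, and refers to [2] for almost sure convergence. It then expands one neighbor's deviation from the neighborhood average under each hypothesis, and computes its sub-Gaussian parameter from the coefficients.

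We prove both convergence statements with one inequality. The test statistic then becomes the $\ell_1$ norm of the centered initial data, and we never expand it. For false alarms, we use that centering does not increase Euclidean length. For missed detections, we use that the statistic dominates the range of the data. As in [1], the error bounds follow from a union bound and a scalar tail bound.

The journal article [3] develops [1] further, and the test has been carried over to decentralized optimization [4], [5]. Our comparison is with the proof in [1], the simplest one known to us; we have not been able to consult the proofs in [3].

The tools we use are classical. The sum of squares is a standard Lyapunov function for averaging [2], [6], and allowing a summable perturbation follows Robbins and Siegmund [7]. A union bound over sign patterns is the usual way to control the $\ell_1$ deviation of an empirical distribution; see, e.g., [8]. The cancellation of the consensus value is already implicit in the false alarm calculation of [1]. Our contribution is the proof assembled from these tools and the sharper bounds it gives. No result from these references is assumed.

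Section II sets up the model and proves convergence. Section III proves the error bounds, and Section IV evaluates them on an example.

## II. Consensus Network Model

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes, and let $\mathcal N_i$ be the set of neighbors of $i$. The network performs $K$ runs of the following protocol. The state of node $j$ at time $t$ of run $k$ is $x_j^k[t]$.

**Randomized consensus protocol:**

1) Independently of the states and choices so far, a uniformly chosen node $u$ contacts a neighbor $v$, chosen with probability $P_{uv}$. Thus the edge $\{u,v\}$ is used with probability $p_{uv}=(P_{uv}+P_{vu})/n$.
2) Both endpoints adopt the value $(x_u^k[t]+x_v^k[t])/2$, and the other states do not change.

We say that a random variable $X$ with mean $\mu$ has *(sub-Gaussian) parameter* $\sigma^2$ if $\mathbb E e^{\theta(X-\mu)}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. Its variance is then at most $\sigma^2$. If the $X_j$ are independent with parameters $\sigma_j^2$, then $\sum_j a_jX_j$ has parameter $\sum_j a_j^2\sigma_j^2$. We write $a_+=\max\{a,0\}$.

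**Fact 1** *If $X$ has mean $\mu$ and parameter $\sigma^2>0$, then for all $a\ge0$,*

$$\mathbb P(X-\mu\ge a)\le e^{-a^2/(2\sigma^2)},\qquad \mathbb P(|X|\le a)\le e^{-(|\mu|-a)_+^2/(2\sigma^2)}. \tag{1}$$

The first bound is Markov's inequality for $e^{a(X-\mu)/\sigma^2}$. The second is trivial if $|\mu|\le a$. Otherwise we may assume $\mu>a$ by symmetry. Then $|X|\le a$ implies $\mu-X\ge\mu-a$, and the first bound applies to $-X$.

### A. Data Injection Attack

Let $V_s\subset V$ be the set of attackers, which may be empty. A normal node $j\notin V_s$ starts from $x_j^k[0]=\gamma_j[k]$ and follows the protocol. An attacker ignores the update in step 2. The state it presents if selected at time $t$ is

$$x_j^k[t]=\alpha[k]+m_j^k[t],\qquad j\in V_s, \tag{2}$$

where $\alpha[k]$ is the attackers' common target and $m_j^k[t]$ is a masking noise. We assume the following throughout.

- **(A1)** The variables $\gamma_j[k]$, $\alpha[k]$, $m_j^k[0]$, over all $j$ and $k$, are independent. Their respective means are $\bar\gamma,\bar\alpha,0$, and their parameters are $\sigma_\gamma^2,\sigma_\alpha^2,\sigma_M^2>0$.
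- **(A2)** Given the edges used before time $t$, the noise $m_j^k[t]$ has mean zero and parameter $\hat\lambda^{2t_j}\sigma_M^2$. Here $0\le\hat\lambda<1$, and $t_j$ counts the exchanges of $j$ before time $t$.
- **(A3)** The graph on $V$ formed by the edges with $p_{uv}>0$ is connected, or else each of its components contains an attacker.

**Remark 1** *This is the model used in the proofs of [1], where $\bar\alpha$ and $\bar\gamma$ are arbitrary. Assumption (A3) follows from the spectral conditions imposed there, namely $\lambda_2(\overline{\boldsymbol W})<1$ for the mean update matrix without attackers, and $\|\overline{\boldsymbol D}\|_2<1$ for its block of normal nodes under attack. Indeed, these matrices fix the indicator vector of any component without attackers.*

**Lemma 1** *Under (A1)–(A3), in each run $k$ all states converge almost surely to a common limit $c[k]$. If $V_s\neq\emptyset$, then $c[k]=\alpha[k]$.*

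*Proof of Lemma 1.* Drop the index $k$, and set $\alpha=0$ if $V_s=\emptyset$. Let

$$\Phi[t]=\sum_{j\in V}(x_j[t]-\alpha)^2,\qquad M[t]=\sum_{j\in V_s}m_j[t]^2 .$$

The count $t_j$ is binomial with $t$ trials and success probability $q_j\ge 1/n$. Hence (A2) gives $\mathbb E\,m_j[t]^2\le\sigma_M^2(1-q_j+q_j\hat\lambda^2)^t$, and $\mathbb E\sum_tM[t]<\infty$.

A step on the edge $\{u,v\}$ amounts to averaging both endpoints and then overwriting the attackers' states by (2). Averaging lowers $\Phi$ by exactly $\frac12(x_u[t]-x_v[t])^2$, and overwriting adds at most $M[t+1]$. Thus

$$\tfrac12(x_u[t]-x_v[t])^2\le\Phi[t]-\Phi[t+1]+M[t+1].$$

Sum over $t$ and take expectations. Since the edge is independent of the current states,

$$\tfrac12\sum_{\{u,v\}\in E}p_{uv}\,\mathbb E\sum_{t}(x_u[t]-x_v[t])^2\le\mathbb E\,\Phi[0]+\mathbb E\sum_tM[t]<\infty. \tag{3}$$

The terms of a convergent series tend to zero. So, almost surely, $M[t]\to0$, and $x_u[t]-x_v[t]\to0$ whenever $p_{uv}>0$. If there are attackers, their states tend to $\alpha$, and by (A3) so do all others. If there are none, all differences tend to zero and the network average is conserved, so every state tends to that average. □

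## III. Detection of Data Injection Attack

Fix a normal node $i$ with $d=|\mathcal N_i|\ge2$ neighbors. Let $S=\mathcal N_i\cap V_s$ and $R=\mathcal N_i\setminus V_s$ have sizes $s$ and $r$. The node must decide between

$$\mathcal H_0^i:\ s=0\qquad\text{and}\qquad\mathcal H_1^i:\ s\ge1 .$$

Under either hypothesis there may be attackers outside $\mathcal N_i$. For observation times $T_{ij}$, the node computes the vector $\boldsymbol\xi$ with entries

$$\xi_{ij}=\frac1K\sum_{k=1}^K\big(x_j^k[T_{ij}]-x_j^k[0]\big),\qquad j\in\mathcal N_i. \tag{4}$$

Let $\bar\xi_i$ be their average, and let $\boldsymbol Q=\boldsymbol I-\frac1d\mathbf 1\mathbf 1^\top$ be the orthogonal projection onto the vectors with zero sum. The detector of [1], with threshold $\delta>0$, is

$$\sum_{j\in\mathcal N_i}|\xi_{ij}-\bar\xi_i|=\|\boldsymbol Q\boldsymbol\xi\|_1\ \underset{\mathcal H_1^i}{\overset{\mathcal H_0^i}{\lessgtr}}\ \delta. \tag{5}$$

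(For $d=1$ the statistic is identically zero, so there is nothing to analyze.)

As in [1], let all $T_{ij}\to\infty$. By Lemma 1, $\xi_{ij}\to\frac1K\sum_kc[k]-y_j$ almost surely, where

$$y_j=\frac1K\sum_{k=1}^Kx_j^k[0].$$

Since $\boldsymbol Q\mathbf 1=\mathbf 0$, under both hypotheses the statistic converges to

$$Z=\|\boldsymbol Q\boldsymbol y\|_1. \tag{6}$$

The error rates are $P_{\rm FA}=\mathbb P(Z\ge\delta\mid\mathcal H_0^i)$ and $P_{\rm MD}=\mathbb P(Z\le\delta\mid\mathcal H_1^i)$. Ties count as errors in both. By Fatou's lemma, these numbers therefore also bound the upper limits of the error rates at finite $T_{ij}$. Put $\Delta=|\bar\alpha-\bar\gamma|$.

**Proposition 1** *Assume (A1)–(A3) and $d\ge2$, and let $T_{ij}\to\infty$. Then*

$$P_{\rm FA}\le2^d\exp\Big(-\frac{K\delta^2}{2d\sigma_\gamma^2}\Big). \tag{7}$$

*If $s,r\ge1$, then*

$$P_{\rm MD}\le\exp\Big(-\frac{K(\Delta-\delta)_+^2}{2\tau^2}\Big),\qquad \tau^2=\sigma_\alpha^2+\frac{\sigma_M^2}{s}+\frac{\sigma_\gamma^2}{r}. \tag{8}$$

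*Proof of Proposition 1.* By (6), $Z$ is the maximum of the $2^d$ variables $\langle\boldsymbol Q\boldsymbol b,\boldsymbol y\rangle$, $\boldsymbol b\in\{-1,1\}^d$. Under $\mathcal H_0^i$, the $y_j$ are independent, with equal means and parameter $\sigma_\gamma^2/K$. Since $\boldsymbol Q\boldsymbol b$ has zero sum and $\|\boldsymbol Q\boldsymbol b\|_2^2\le\|\boldsymbol b\|_2^2=d$, each of these variables has mean zero and parameter $d\sigma_\gamma^2/K$. Fact 1 and the union bound give (7).

For (8), let $y_S$ and $y_R$ be the averages of $\boldsymbol y$ over $S$ and $R$. By the triangle inequality,

$$Z\ge\max_jy_j-\min_jy_j\ge|y_S-y_R|.$$

Now $y_S-y_R$ is an average of $K$ targets, plus an average of $Ks$ noises, minus an average of $Kr$ normal initial states. By (A1), it has mean $\bar\alpha-\bar\gamma$ and parameter $\tau^2/K$. Fact 1 gives (8). □

It remains to check that these bounds contain the original ones, with the original constants.

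**Corollary 1** ([1, Proposition 1]) *Assume (A1)–(A3) and $d\ge2$, and let $T_{ij}\to\infty$. Then*

$$P_{\rm FA}\le2d\exp\Big(-\frac{K\delta^2}{2d(d-1)\sigma_\gamma^2}\Big),\qquad P_{\rm MD}\le\exp\Big(-\frac{K(|\mu_i|-\delta)_+^2}{2\sigma_i^2}\Big), \tag{9}$$

*where*

$$\mu_i=\frac rd(\bar\alpha-\bar\gamma),\qquad \sigma_i^2=\frac{(d^2-2d+s)\sigma_M^2+r^2\sigma_\alpha^2+r\sigma_\gamma^2}{d^2}.$$

*Proof of Corollary 1.* A probability is at most its $(d-1)$th root. Taking that root in (7) gives the first bound, because $2^{d/(d-1)}\le4\le2d$.

The second bound equals $1$ if $r=0$. Otherwise $d^2-2d+s\ge(d-1)^2\ge r^2$, so $\sigma_i\ge\frac rd\tau$. Also $(|\mu_i|-\delta)_+\le\frac rd(\Delta-\delta)_+$. The bound therefore follows from (8). □

**Remark 2** *The exponent in (7) is exact when $d$ is even and the $\gamma_j[k]$ are Gaussian with variance $\sigma_\gamma^2$. A sign vector with zero sum satisfies $\boldsymbol Q\boldsymbol b=\boldsymbol b$, so under $\mathcal H_0^i$ we have $Z\ge\langle\boldsymbol b,\boldsymbol y\rangle\sim N(0,d\sigma_\gamma^2/K)$. Together with (7), the Gaussian tail asymptotics give $-K^{-1}\log P_{\rm FA}\to\delta^2/(2d\sigma_\gamma^2)$ as $K\to\infty$.*

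After an alarm, the localization rule of [1] marks neighbor $j$ as an attacker when $|\xi_{ij}|$ is below a threshold $\epsilon>0$. We include its analysis for completeness. Apart from the use of Lemma 1, the argument is that of [1], which likewise needs an attacker to be present.

**Proposition 2** ([1, Proposition 2]) *Assume (A1)–(A3) and $V_s\ne\emptyset$. The limit $\xi_{ij}^\infty$ of (4) as $T_{ij}\to\infty$ satisfies*

$$\mathbb P(|\xi^\infty_{ij}|\le\epsilon)\le\exp\Big(-\frac{K(\Delta-\epsilon)_+^2}{2(\sigma_\alpha^2+\sigma_\gamma^2)}\Big)\quad\text{for } j\in R, \tag{10}$$

$$\mathbb P(|\xi^\infty_{ij}|\ge\epsilon)\le2\exp\Big(-\frac{K\epsilon^2}{2\sigma_M^2}\Big)\quad\text{for } j\in S. \tag{11}$$

*Proof of Proposition 2.* By Lemma 1, $\xi_{ij}^\infty=\frac1K\sum_k(\alpha[k]-x_j^k[0])$. For $j\in R$, this has mean $\bar\alpha-\bar\gamma$ and parameter $(\sigma_\alpha^2+\sigma_\gamma^2)/K$, so the second bound in (1) gives (10). For $j\in S$, it has mean zero and parameter $\sigma_M^2/K$, so the first bound in (1), applied to $\pm\xi_{ij}^\infty$, gives (11). □

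## IV. Numerical Comparison

We evaluate the bounds for the distributions simulated in [1]: $\alpha[k]\sim N(0,1)$, $\gamma_j[k]\sim\mathcal U[-0.5,1.5]$ and $m_j^k[0]\sim\mathcal U[-1,1]$. Then $\Delta=1/2$ and $\sigma_\alpha^2=1$. Since $\sinh(\theta)/\theta\le e^{\theta^2/6}$, we may take $\sigma_\gamma^2=\sigma_M^2=1/3$. For $d=4$, $\delta=1/4$, and one attacking neighbor under $\mathcal H_1^i$, the formulas give:

| | Original bounds (9) | Bounds (7) and (8) |
|---|---|---|
| False alarm | $8e^{-K/128}$ | $16e^{-3K/128}$ |
| Missed detection | $e^{-K/104}$ | $e^{-9K/416}$ |
| Least $K$ making both bounds at most $0.01$ | $856$ | $315$ |

In summary, under (A1)–(A3) the guarantees of [1] follow from one telescoping sum and a scalar tail bound, without spectral estimates or an expansion of the neighborhood average. Like the original bounds, ours concern the limit $T_{ij}\to\infty$.
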